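\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=purple]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sT}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\title{Uncomputability of Completely Bounded Schatten\\ Quasi-Norms of Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

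\begin{document}
\maketitle

\begin{abstract}
The completely bounded $q\to p$ Schatten quasi-norms of Kochanowski, Fawzi and Rouz\'e are defined, for $|\frac1q-\frac1p|\le1$, by a supremum over all finite-dimensional reference systems. We ask how large the reference has to be. For $0<p<q<1$ we show that there is no computable bound, even at fixed accuracy and for measurement channels. In fact, it is undecidable whether a $d$-outcome measurement has quasi-norm $d^{1/p-1}$ or at most $(1-\epsilon)d^{1/p-1}$, where $\epsilon>0$ depends only on $q$ and $p$. In the same range we give a channel with four-dimensional input for which the supremum is not attained, and we show that the quasi-norm is not multiplicative. Its regularization over tensor powers nevertheless has a single-letter formula for every completely positive map. For all other admissible indices with $\min\{q,p\}\le1$, completely positive maps need a reference no larger than their input, and their quasi-norm is multiplicative. For general linear maps, uncomputability holds for all admissible $p<q$, including Pisier's norms with $1\le p<q\le\infty$. The uncomputability results use $\mathsf{MIP}^*=\mathsf{RE}$ as a black box, and the rest is matrix analysis.
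\end{abstract}

\tableofcontents

\section{Introduction}

Pisier's theory of operator-valued Schatten spaces \cite{Pisier} attaches to a linear map $\Phi$ between matrix algebras a family of completely bounded (cb) norms $\|\Phi\|_{\cb,q\to p}$, with $1\le q,p\le\infty$. Each of them involves an optimization over a \emph{reference system} of unrestricted dimension, on which $\Phi$ acts trivially. In the cases most used in quantum information theory this optimization is harmless. For the diamond norm, and for the cb $1\to p$ norm of a completely positive (CP) map, a reference as large as the input suffices. For CP maps with $q\ge p$ none is needed. These quantities are multiplicative under tensor products \cite{DJKR} and can be computed efficiently \cite{Watrous,KFR25}.

Kochanowski, Fawzi and Rouz\'e \cite{KFR} recently extended the underlying 2-indexed norms $\|\cdot\|_{(q,p)}$ to all \emph{compatible} indices, meaning $0<q,p\le\infty$ with $|\frac1q-\frac1p|\le1$. This leads to the cb quasi-norms
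\begin{equation}\label{eq:def}
\|\Phi\|_{\cb,q\to p}=\sup_{k\ge1}\|\Phi\|_{k,q\to p},\qquad
\|\Phi\|_{k,q\to p}=\sup_{X\neq0}\frac{\|(\id_k\otimes\Phi)(X)\|_{(q,p)}}{\|X\|_q},
\end{equation}
where $k$ is the dimension of the reference. They proved submultiplicativity for $q\le p$ and showed that CP maps need no reference for $q\ge1\ge p$. They also observed, for the completely depolarizing channel, that a reference helps once $p\le q<1$. Their example uses a reference as large as the input, and one might expect this to be enough in general. We are led to the following question.

\begin{center}
\emph{How large must the reference system in a completely bounded quasi-norm be,\\ and can this quasi-norm be computed for a quantum channel?}
\end{center}

In this work we answer it for CP maps and all compatible indices with $\min\{q,p\}\le1$. The answer changes abruptly on the range
\begin{equation}\label{eq:range}\tag{$\ast$}
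0<p<q<1,\qquad \frac1p-\frac1q\le1 .
\end{equation}
Outside this range, a reference as large as the input suffices. Inside it, the required dimension has no computable bound and the quasi-norm itself is uncomputable. Throughout we write
\begin{equation}\label{eq:exponents}
\delta=\frac1p-\frac1q,\qquad\gamma=\frac1q-1,\qquad\beta=\delta+\gamma=\frac1p-1 .
\end{equation}
Among compatible indices, \eqref{eq:range} says exactly that $\delta$ and $\gamma$ are both positive.

\subsection{Intuition from a Trivial Reference}

Take a subspace $\cW\subseteq\C^d$ and the channel that measures states on $\cW$ in the standard basis. A unit vector $v\in\cW$ produces the distribution $(|v_j|^2)_j$. For $p<1$ its $p$-quasi-norm is at most $d^\beta$, with equality exactly when all $|v_j|$ agree. Reaching this bound with a pure input thus amounts to solving the linear equations of $\cW$ in unimodular numbers.

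With a reference, the numbers $v_j$ become matrices $N_j$ that obey the same linear equations. We will see that the exponent $\delta$ rewards inputs for which $N_jN_j^*$ does not depend on $j$, and $\gamma$ does the same for $N_j^*N_j$. Either condition alone is a semidefinite constraint, which row or column vectors can meet. Together they ask for a solution in \emph{unitary matrices} of arbitrary size, and this problem can encode a nonlocal game.

\subsection{Main Results}

\subsubsection{The Reference System Cannot Be Bounded}

A \emph{measurement channel} is a quantum channel whose outputs are diagonal in a fixed basis. Our main result is the following.

\begin{theorem}[Uncomputability]\label{thm:main}
There are a constant $\epsilon_0>0$ and an algorithm that maps each Turing machine $\sT$ to a measurement channel $\Phi_\sT$, with algebraic entries and $d=d(\sT)$ outcomes, such that the following holds. For all $q,p$ satisfying \eqref{eq:range}, and with $\epsilon=\epsilon_0\min\{\delta,\gamma\}$,
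\[
\|\Phi_\sT\|_{\cb,q\to p}=d^{\beta}\quad\text{if $\sT$ halts},\qquad
\|\Phi_\sT\|_{\cb,q\to p}\le(1-\epsilon)\,d^{\beta}\quad\text{otherwise}.
\]
Moreover, for each such $q,p$ there is no computable function $k(d)$ with $\|\Phi\|_{k(d),q\to p}\ge(1-\epsilon)\|\Phi\|_{\cb,q\to p}$ for all measurement channels $\Phi$ with $d$ outcomes.
\end{theorem}

In particular, for rational $q,p$ satisfying \eqref{eq:range}, no algorithm approximates the quasi-norm to relative error $\epsilon/3$. The proof is in Section~\ref{sec:uncomputable}. If one asks for the exact value, unbounded references are already needed for very small channels.

\begin{theorem}[No optimal reference]\label{thm:attain}
For each $\lambda\in\C$ with $|\lambda|=1$ there is an explicit channel $\Phi_\lambda:\M_4\to\M_5$ such that, for all $q,p$ satisfying \eqref{eq:range},
\[
\|\Phi_\lambda\|_{\cb,q\to p}=5^\beta,\qquad\text{and}\qquad
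\|\Phi_\lambda\|_{k,q\to p}=5^\beta\iff\lambda^j=1\text{ for some }1\le j\le k .
\]
\end{theorem}

\begin{remark}
The condition behind both theorems is that a subspace of matrices, tensored with some $\M_k$, contains a unitary. It is closely related to Haagerup and Musat's criterion for a unital channel to be factorizable \cite{HM}, and to the matrices of unitary moments of Dykema and Juschenko \cite{DJ}. Musat and R{\o}rdam \cite{MR} found factorizable channels that need an infinite-dimensional ancilla. What we add is that a cb quasi-norm detects this condition with dimension-free stability, although its definition involves neither unitaries nor a tracial state on the reference.
\end{remark}

\subsubsection{A Single-Letter Formula for Tensor Powers}

Let $\Phi:Q\to P$ be a nonzero CP map. Restrict $P$ to the support of $\Phi(\1)$, and let $V:Q\to P\otimes F$ be a minimal Stinespring operator. Write $d_P,d_F$ for the dimensions and set
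\begin{equation}\label{eq:Gamma}
\Gamma_{q\to p}(\Phi)=\inf_{\omega,\tau}\big\|V^*(\omega^{-\delta}\otimes\tau^{-\gamma})V\big\|_\infty ,
\end{equation}
where $\omega$ and $\tau$ range over invertible states on $P$ and $F$.

\begin{theorem}[Regularization]\label{thm:reg}
Let $q,p$ satisfy \eqref{eq:range}, let $\Phi$ be a nonzero CP map, and put $L_P=\lceil\log_2(4d_P)\rceil$ and $L_F=\lceil\log_2(4d_F)\rceil$. Then
\begin{equation}\label{eq:oneshot}
\frac{\Gamma_{q\to p}(\Phi)}{4^{\beta}(2L_PL_F)^{1/p}}\le\|\Phi\|_{4d_F,q\to p}\le\|\Phi\|_{\cb,q\to p}\le\Gamma_{q\to p}(\Phi).
\end{equation}
Furthermore, $\Gamma_{q\to p}$ is multiplicative under tensor products, and
\[
\lim_{n\to\infty}\|\Phi^{\otimes n}\|_{\cb,q\to p}^{1/n}=\Gamma_{q\to p}(\Phi).
\]
The cb quasi-norm itself is not multiplicative: the last inequality in \eqref{eq:oneshot} is strict for the tetrahedral measurement of a qubit.
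\end{theorem}

For rational indices satisfying \eqref{eq:range} and maps with algebraic entries, $\Gamma_{q\to p}$ is computable (Remark~\ref{rem:computable}). So the single-copy quantity is uncomputable while its regularization is computable. For the quantum capacity the roles are reversed, as the one-copy coherent information is a finite-dimensional optimization; see \cite{BMZ,Capacity} for recent work on the undecidability of capacities.

\begin{remark}
The comparison \eqref{eq:oneshot} is a relative of the operator space Grothendieck inequalities of Junge \cite{Junge} and Xu \cite{Xu}, which control cb norms in the normed setting by a pair of states. Limit formulas of a similar type for tensor powers of Banach space operators were proved by Aubrun and M\"uller-Hermes \cite{AM}. Our proof uses none of these results.
\end{remark}

\subsubsection{The Remaining Indices and General Linear Maps}

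Among compatible indices with $\min\{q,p\}\le1$, the phenomena above occur for CP maps only in the range \eqref{eq:range}.

\begin{proposition}\label{prop:tame}
Let $q,p$ be compatible, with $\min\{q,p\}\le1$, and suppose that \eqref{eq:range} fails. Then every CP map $\Phi$ on $\M_m$ satisfies $\|\Phi\|_{\cb,q\to p}=\|\Phi\|_{m,q\to p}$, and $\|\cdot\|_{\cb,q\to p}$ is multiplicative on CP maps.
\end{proposition}

Parts of this proposition are in \cite{KFR}. The case $q>1>p$ answers the question raised there after Theorem~4.4. A short proof is given in Appendix~\ref{app:tame}.

Without complete positivity, uncomputability extends to the normed setting.

\begin{theorem}[General linear maps]\label{thm:linear}
Let $0<p<q\le\infty$ be compatible. There are constants $e,\epsilon>0$ and an algorithm that maps each Turing machine $\sT$ to an integer $d$ and a linear map $\Lambda$ between matrix algebras, with algebraic entries, such that $\|\Lambda\|_{\cb,q\to p}=d^e$ if $\sT$ halts and $\|\Lambda\|_{\cb,q\to p}\le(1-\epsilon)d^e$ otherwise.
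\end{theorem}

The endpoint $(q,p)=(\infty,1)$ is the setting of quantum XOR games \cite{RV}, which Harris \cite{Harris} linked to Connes' embedding problem. Our interest lies in the other indices.

\section{Preliminaries}

\subsection{Notation}

All Hilbert spaces are finite-dimensional. We write $\M_{k,l}$ for the $k\times l$ complex matrices, $\M_k=\M_{k,k}$, and $\|X\|_s=(\Tr|X|^s)^{1/s}$. Negative powers of positive operators are taken on the support. The reference system $E=\C^k$ is always the first tensor factor, and $a_E=a\otimes\1$.

We use H\"older's inequality $\|XY\|_r\le\|X\|_s\|Y\|_t$, valid for all positive indices with $\frac1r=\frac1s+\frac1t$, and three further standard facts.
\begin{itemize}
\item The Powers--St{\o}rmer inequality \cite{PS}: $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for $A,B\ge0$.
\item The Fuchs--van de Graaf inequality \cite{FG}: $\|\rho-\sigma\|_1\le2\sqrt{1-f^2}$ for states $\rho,\sigma$, where $f=\|\sigma^{1/2}\rho^{1/2}\|_1$.
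\item The sandwiched R\'enyi divergence $D_\alpha(\rho\|\sigma)=\frac{\alpha}{\alpha-1}\log\|\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\|_\alpha$ of two states is nondecreasing in $\alpha\in[\frac12,1)$ \cite{MDSFT}.
\end{itemize}

Every CP map $\Phi:Q\to P$ with $Q=\C^m$ can be written as
\begin{equation}\label{eq:W}
\Phi(\rho)=\sum_{i,j=1}^m\rho_{ij}W_iW_j^*,\qquad W_i:F\to P .
\end{equation}
Here the columns of $W_i$ are the images of $|i\rangle$ under the Kraus operators, so $W_i$ is the vector $V|i\rangle\in P\otimes F$ read as a matrix. We put $W(c)=\sum_ic_iW_i$ for $c\in\C^m$.

Given a nonzero subspace $\cW\subseteq\M_d$, we let $\Phi_\cW$ be the channel \eqref{eq:W} built from a Hilbert--Schmidt orthonormal basis $W_1,\dots,W_m$ of $\cW$. If $\cW$ consists of diagonal matrices, $\Phi_\cW$ is a measurement channel with $d$ outcomes.

\subsection{Completely Bounded Quasi-Norms}

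For compatible $q,p$ and $\frac1r=|\frac1q-\frac1p|$, the 2-indexed quasi-norm of \cite[Definition 1]{KFR} is
\[
\|Y\|_{(q,p)}=\begin{cases}
\sup\{\|a_EYb_E\|_p:\|a\|_{2r}=\|b\|_{2r}=1\}&\text{if }q\ge p,\\[2pt]
\inf\{\|a\|_{2r}\|b\|_{2r}\|Z\|_p:Y=a_EZb_E\}&\text{if }q\le p .
\end{cases}
\]
By polar decomposition one may take $a,b\ge0$. In \eqref{eq:def} we placed the index $q$ on the reference. By \cite[Lemma 4.4]{KFR}, any index compatible with both $q$ and $p$ gives the same cb quasi-norm. For $q,p\ge1$ it is Pisier's cb norm \cite[Lemma 1.7]{Pisier}. We drop the subscript $q\to p$ when the indices are clear.

\subsection{Nonlocal Games}

A game $\sG$ consists of a finite question set $I$, an answer set $[K]$, a rational distribution $\pi$ on $I\times I$, and for each $(x,y)$ a set of losing answer pairs $(a,b)$. A \emph{strategy} consists of a finite-dimensional bipartite state and a POVM for each player and each question. A \emph{perfect synchronous strategy} on $\C^k$ is a family of projections $\Pi_{x,a}\in\M_k$ such that $\sum_a\Pi_{x,a}=\1$ for all $x$, and $\Pi_{x,a}\Pi_{y,b}=0$ whenever $\pi(x,y)>0$ and $(a,b)$ loses on $(x,y)$.

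We use the theorem $\mathsf{MIP}^*=\mathsf{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}, in the version with constant answer size due to Dong, Fu, Natarajan, Qin, Xu and Yao \cite[Theorem 6.10]{Dong}. See \cite[Section 1 and Theorem 2.2]{CM} for the synchronous formulation.

\begin{theorem}[\cite{JNVWY,Dong}]\label{thm:mip}
There are a constant $K$ and an algorithm that maps each Turing machine $\sT$ to a game $\sG_\sT$ with answer set $[K]$, such that the following holds. If $\sT$ halts, $\sG_\sT$ has a perfect synchronous strategy on some $\C^k$. Otherwise, every strategy wins with probability at most $\frac12$.
\end{theorem}

\section{Completely Bounded Quasi-Norms and Unitaries in Subspaces}

We first rewrite the quasi-norm in a form that treats $\delta$ and $\gamma$ symmetrically. We then describe the inputs that nearly maximize it.

\subsection{A Variational Formula}

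The next definition makes sense for arbitrary $\delta,\gamma>0$, with $\beta=\delta+\gamma$. We will need this generality in Section~\ref{sec:linear}.

\begin{definition}
Fix operators $W_1,\dots,W_m$. A \emph{configuration of size $(k,l)$} consists of states $\mu\in\M_k$ and $\nu\in\M_l$ and matrices $h_1,\dots,h_m\in\M_{k,l}$ with $\sum_i\|h_i\|_2^2=1$. Its \emph{value} is
\[
\Big\|\sum_i\mu^{\delta/2}h_i\,\nu^{\gamma/2}\otimes W_i\Big\|_{2/(1+\beta)}^2 .
\]
\end{definition}

For the exponents \eqref{eq:exponents}, the Schatten index here is $2p$.

\begin{lemma}\label{lem:var}
Let $\Phi$ be the CP map \eqref{eq:W}.
\begin{enumerate}
\item For compatible $q\ge p$, the number $\|\Phi\|_k$ is the maximum of $\|\mu_E^{\delta/2}(\id_k\otimes\Phi)(X)\mu_E^{\delta/2}\|_p$ over states $\mu$ and operators $X\ge0$ with $\|X\|_q=1$.
\item Under \eqref{eq:range}, $\|\Phi\|_k$ is the largest value of a configuration of size $(k,l)$ with $l$ arbitrary. It is attained with $l=km$.
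\end{enumerate}
\end{lemma}

\begin{proof}
For $G=\sum_ig_i\otimes|i\rangle$ with $g_i\in\M_{k,l}$, put $S_G=\sum_ig_i\otimes W_i$. Then
\begin{equation}\label{eq:SS}
(\id_k\otimes\Phi)(G_1G_2^*)=S_{G_1}S_{G_2}^* .
\end{equation}

For the first claim, factor an arbitrary $X$ with $\|X\|_q=1$ as $G_1G_2^*$, where $\|G_1\|_{2q}=\|G_2\|_{2q}=1$. For $a,b\ge0$, H\"older's inequality gives
\[
\|a_ES_{G_1}S_{G_2}^*b_E\|_p\le\|a_ES_{G_1}S_{G_1}^*a_E\|_p^{1/2}\,\|b_ES_{G_2}S_{G_2}^*b_E\|_p^{1/2}.
\]
So we may take $X\ge0$ and $a=b$. Since $\frac1r=\delta$, we can write $a=\mu^{\delta/2}$ for a state $\mu$. (If $\delta=0$ we take $a=\1$.) The maximum is attained by compactness.

For the second claim, take a configuration and set $g_i=h_i\nu^{\gamma/2}$. As $\frac1{2q}=\frac12+\frac\gamma2$, we have $\|G\|_{2q}\le1$. By \eqref{eq:SS} with $X=GG^*$, the value is at most $\|\Phi\|_k$.

Conversely, let $X$ and $\mu$ be optimal in the first claim. Take $G=X^{1/2}$, so that $l=km$, and put $\nu=(G^*G)^q$ and $h_i=g_i\nu^{-\gamma/2}$. Then $\nu$ is a state, $g_i=h_i\nu^{\gamma/2}$, and $\sum_ih_i^*h_i=\nu^{1/q-\gamma}=\nu$. This is a configuration of value $\|\Phi\|_k$.
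\end{proof}

Padding configurations with zeros shows that $\|\Phi\|_k$ is nondecreasing in $k$.

\subsection{Structure of Near-Optimal Configurations}

Let $W_1,\dots,W_m$ be an orthonormal basis of a subspace $\cW\subseteq\M_d$. A configuration is then a triple $(M,\mu,\nu)$, where $M=\sum_ih_i\otimes W_i$ is an element of $\M_{k,l}\otimes\cW$ with $\|M\|_2=1$. Write $\hat\mu=\mu\otimes\1/d$ and $\hat\nu=\nu\otimes\1/d$. We define the \emph{defect} of the configuration as
\[
\max\big\{\|MM^*-\hat\mu\|_1,\ \|M^*M-\hat\nu\|_1\big\}.
\]
In the following lemma it is essential that no constant depends on $d$, $k$ or $l$.

\begin{lemma}\label{lem:stable}
Let $\delta,\gamma>0$, $\kappa=\min\{\delta,\gamma,1\}$ and $0\le\epsilon<1$.
\begin{enumerate}
\item Every configuration has value at most $d^\beta$. If its value is at least $(1-\epsilon)d^\beta$, then its defect is at most $2\sqrt{\epsilon/\kappa}$.
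\item Suppose all singular values of some $U\in\M_k\otimes\cW$ lie in $[1-\eta,1+\eta]$, with $0\le\eta<1$. Then some configuration of size $(k,k)$ has value at least $\big(\frac{1-\eta}{1+\eta}\big)^2d^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the value as $v\,d^\beta$. Since $\|\hat\nu^{\gamma/2}\|_{2/\gamma}=1$, H\"older's inequality gives
\[
v=\|\hat\mu^{\delta/2}M\hat\nu^{\gamma/2}\|^2_{2/(1+\beta)}\le\|\hat\mu^{\delta/2}M\|^2_{2/(1+\delta)} .
\]
Let $f=\|\hat\mu^{1/2}M\|_1\le1$, which is the fidelity of the states $MM^*$ and $\hat\mu$. If $\delta\ge1$, another use of H\"older's inequality bounds the right-hand side by $f^2$. If $\delta<1$, the right-hand side equals
\[
\exp\big(-\delta D_{1/(1+\delta)}(MM^*\|\hat\mu)\big)\le\exp\big(-\delta D_{1/2}(MM^*\|\hat\mu)\big)=f^{2\delta}.
\]
In both cases $v\le f^{2\kappa}\le1$. If $v\ge1-\epsilon$, then $f^2\ge(1-\epsilon)^{1/\kappa}\ge1-\epsilon/\kappa$. The Fuchs--van de Graaf inequality yields $\|MM^*-\hat\mu\|_1\le2\sqrt{\epsilon/\kappa}$. The same argument applied to $M^*$, with $\delta$ and $\gamma$ exchanged, bounds $\|M^*M-\hat\nu\|_1$.

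For the second claim, take $M=U/\|U\|_2$ and $\mu=\nu=\1/k$. The value is at least
\[
k^{-\beta}\,\frac{(1-\eta)^2(kd)^{1+\beta}}{(1+\eta)^2\,kd}=\Big(\frac{1-\eta}{1+\eta}\Big)^2d^\beta. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:exact}
Under \eqref{eq:range}, $\|\Phi_\cW\|_k=d^\beta$ holds if and only if $\M_j\otimes\cW$ contains a unitary for some $1\le j\le k$.
\end{corollary}

\begin{proof}
A unitary gives value $d^\beta$ by Lemma~\ref{lem:stable}. Conversely, suppose $\|\Phi_\cW\|_k=d^\beta$. An optimal configuration has defect zero, so $MM^*=\hat\mu$ and $M^*M=\hat\nu$. The partial isometry in the polar decomposition of $M$ is then $\sqrt d\,M(\nu^{-1/2}\otimes\1)$, which lies in $\M_{k,l}\otimes\cW$. It maps $\operatorname{supp}\nu\otimes\C^d$ unitarily onto $\operatorname{supp}\mu\otimes\C^d$. The two supports therefore have the same dimension $j\le k$, and we identify both with $\C^j$.
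\end{proof}

\subsection{A Channel without an Optimal Reference}

We encode the relation $bc=\lambda cb$ through the standard device of expressing a product by the unitarity of a $2\times2$ block matrix.

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Let $\Phi_\lambda=\Phi_{\cW_\lambda}$, where $\cW_\lambda\subseteq\M_5$ is the four-dimensional space of matrices
\[
(a)\ \oplus\ \frac1{\sqrt2}\begin{pmatrix}a&b\\c&-e\end{pmatrix}\ \oplus\ \frac1{\sqrt2}\begin{pmatrix}a&c\\b&-\lambda e\end{pmatrix}.
\]
An element of $\M_j\otimes\cW_\lambda$ has the same form with $a,b,c,e\in\M_j$. If it is unitary then $a$ is unitary, and after multiplying on the left by $a^*\otimes\1$ we may assume $a=\1$.

The second summand is then unitary exactly when $b$ and $c$ are unitary and $e=cb$. The third is unitary exactly when $b$ and $c$ are unitary and $\lambda e=bc$. Thus $\M_j\otimes\cW_\lambda$ contains a unitary if and only if there are unitaries $b,c\in\M_j$ with $bc=\lambda cb$. Taking determinants shows that this forces $\lambda^j=1$, and the clock and shift matrices show that $\lambda^j=1$ suffices. Corollary~\ref{cor:exact} now gives the claim about $\|\Phi_\lambda\|_k$.

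For general $\lambda$, choose a root of unity $\lambda'$ close to $\lambda$, and insert a solution $(a,b,c,e)$ for $\lambda'$ into $\cW_\lambda$. The result is within $|\lambda-\lambda'|$ of a unitary in operator norm. Letting $\lambda'\to\lambda$ in Lemma~\ref{lem:stable} gives $\|\Phi_\lambda\|_\cb=5^\beta$.
\end{proof}

\section{Uncomputability}\label{sec:uncomputable}

\subsection{From Games to Subspaces}

We now encode a game in a subspace of diagonal matrices. A near-optimal configuration need not have $\mu$ or $\nu$ close to maximally mixed. We therefore extract from it a strategy with a general entangled state.

\begin{proposition}\label{prop:game}
From a game $\sG$ with answer set $[K]$ one can compute an integer $d$ and a spanning set, with entries in $\mathbb Q(i)$, of a nonzero subspace $\cW_\sG$ of diagonal $d\times d$ matrices, such that the following holds.
\begin{enumerate}
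\item If $\sG$ has a perfect synchronous strategy on $\C^k$, then $\M_k\otimes\cW_\sG$ contains a unitary.
\item If some configuration of size $(k,l)$ has defect at most $\eta\le\frac1{32}$, then $\sG$ has a strategy of local dimension $\max\{k,l\}$ that loses with probability at most $72K^4\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\underline{The subspace.} Let $\mathcal L$ be the space of scalar tuples $(\psi,(\psi_{x,a})_{x\in I,a\in[K]})$ satisfying
\begin{equation}\label{eq:linear}
\sum_a\psi_{x,a}=\psi\qquad\text{for every }x\in I .
\end{equation}
Call a pair $(u,v)=((x,a),(y,b))$ \emph{excluded} if $x=y$ and $a\ne b$, or if $\pi(x,y)>0$ and $(a,b)$ loses on $(x,y)$.

We define a random linear form $N$ on $\mathcal L$. Draw $(x,y)\sim\pi$. Independently and uniformly, draw $a,b\in[K]$, phases $z,w\in\{\pm1,\pm i\}$, and one of the three options
\[
(u,v)=((x,a),(x,b)),\qquad(u,v)=((y,a),(y,b)),\qquad(u,v)=((x,a),(y,b)).
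\]
Set
\[
N=\begin{cases}\psi+(z-1)\psi_u+(w-1)\psi_v&\text{if $(u,v)$ is excluded},\\ \psi&\text{otherwise}.\end{cases}
\]
Since $\pi$ is rational, we can list the outcomes of this experiment, with repetitions, as $j=1,\dots,d$ so that $j$ is uniformly distributed. Let $\cW_\sG$ be the image of $\mathcal L$ under the map $\diag(N_1,\dots,N_d)$. The elements of $\M_{k,l}\otimes\cW_\sG$ are obtained by inserting matrices $\psi,\psi_{x,a}\in\M_{k,l}$ that satisfy \eqref{eq:linear}.

\medskip\noindent
\underline{Completeness.} Insert $\psi=\1$ and $\psi_{x,a}=\Pi_{x,a}$. For an excluded pair, the projections $\Pi_u$ and $\Pi_v$ are orthogonal. Hence every $N_j$ is unitary.

\medskip\noindent
\underline{Soundness, step 1: approximate orthogonality.} Write the given $M$ as $d^{-1/2}\sum_jN_j\otimes|j\rangle\langle j|$. The bound on the defect reads
\begin{equation}\label{eq:avg}
\E_j\|N_jN_j^*-\mu\|_1\le\eta,\qquad\E_j\|N_j^*N_j-\nu\|_1\le\eta .
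\end{equation}
With probability at least $\frac1{16}$ we have $N_j=\psi$. Therefore $\|\psi\psi^*-\mu\|_1\le16\eta$, and so $\|\psi\|_2^2\ge\frac12$.

For an excluded pair, $N=(\psi-\psi_u-\psi_v)+z\psi_u+w\psi_v$. Averaging over the fourth roots of unity isolates one term:
\[
\E_{z,w}\,z\bar w\,(N^*N-\nu)=\psi_u^*\psi_v,\qquad\E_{z,w}\,\bar zw\,(NN^*-\mu)=\psi_u\psi_v^* .
\]
Define
\[
\xi_x=\sum_{a\ne a'}\|\psi_{x,a}^*\psi_{x,a'}\|_1,\qquad
\zeta_y=\sum_{b\ne b'}\|\psi_{y,b}\psi_{y,b'}^*\|_1,\qquad
\theta_{xy}=\sum_{(a,b)\text{ losing}}\|\psi_{x,a}^*\psi_{y,b}\|_1 .
\]
Given $(x,y)$, each choice of $a$, $b$ and one of the three options has probability $1/(3K^2)$. By the triangle inequality, \eqref{eq:avg} gives $\E_\pi[\xi_x+\theta_{xy}]\le3K^2\eta$ and $\E_\pi[\zeta_y]\le3K^2\eta$. Thus
\begin{equation}\label{eq:errors}
\E_\pi[\xi_x+\zeta_y+\theta_{xy}]\le6K^2\eta .
\end{equation}

\medskip\noindent
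\underline{Soundness, step 2: the strategy.} Pad all matrices with zeros so that they are square of size $\max\{k,l\}$. Let $C_x$ be the block column with entries $\psi_{x,1},\dots,\psi_{x,K}$. By \eqref{eq:linear} we have $\|C_x^*C_x-\psi^*\psi\|_1\le\xi_x$. The Powers--St{\o}rmer inequality gives $\||C_x|-|\psi|\|_2^2\le\xi_x$.

Write $C_x=U_x|C_x|$ with $U_x$ an isometry, and $\psi=U|\psi|$ with $U$ unitary. The blocks $A_{x,a}$ of the isometry $U_xU^*$ satisfy
\[
\sum_aA_{x,a}^*A_{x,a}=\1,\qquad\sum_a\|A_{x,a}\psi-\psi_{x,a}\|_2^2\le\xi_x .
\]
The same construction applied to the adjoints gives matrices $B_{y,b}$ with
\[
\sum_bB_{y,b}B_{y,b}^*=\1,\qquad\sum_b\|\psi B_{y,b}-\psi_{y,b}\|_2^2\le\zeta_y .
\]
The players share the unit vector with coefficient matrix $\psi/\|\psi\|_2$. They measure $\{A_{x,a}^*A_{x,a}\}_a$ and $\{(B_{y,b}B_{y,b}^*)^T\}_b$, respectively. They then answer $(a,b)$ with probability $\|A_{x,a}\psi B_{y,b}\|_2^2/\|\psi\|_2^2$.

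\medskip\noindent
\underline{Soundness, step 3: the losing probability.} Fix a losing pair $(a,b)$ for $(x,y)$, and abbreviate $A=A_{x,a}$, $B=B_{y,b}$ and $\phi=\psi_{x,a}$. By \eqref{eq:linear},
\[
\|\phi B\|_2^2=\Tr[(\phi B)^*(\psi B-\psi_{y,b})]+\Tr[B^*\phi^*\psi_{y,b}]-\sum_{a'\ne a}\Tr[B^*\phi^*\psi_{x,a'}B].
\]
Since $\|B\|_\infty\le1$, the right-hand side is at most $\|\phi B\|_2\sqrt{\zeta_y}+\theta_{xy}+\xi_x$. Hence $\|\phi B\|_2^2\le\zeta_y+2\theta_{xy}+2\xi_x$, and
\[
\|A\psi B\|_2^2\le2\|A\psi-\phi\|_2^2+2\|\phi B\|_2^2\le6(\xi_x+\zeta_y+\theta_{xy}).
\]
There are at most $K^2$ losing pairs. By \eqref{eq:errors} and $\|\psi\|_2^2\ge\frac12$, the players lose with probability at most $2\cdot6K^2\cdot6K^2\eta=72K^4\eta$.
\end{proof}

\subsection{Quantum Channels}

Let $K$ be the constant of Theorem~\ref{thm:mip}. Put $\cW_\sT=\cW_{\sG_\sT}$ and $\epsilon_0=(400K^4)^{-2}$.

\begin{corollary}\label{cor:gap}
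If $\sT$ halts, then some $\M_k\otimes\cW_\sT$ contains a unitary. Conversely, let $\delta,\gamma>0$, and suppose that a configuration of size $(k,l)$ for $\cW_\sT$ has value at least $(1-\epsilon_0\min\{\delta,\gamma,1\})\,d^\beta$. Then $\sG_\sT$ has a strategy of local dimension $\max\{k,l\}$ that wins with probability greater than $\frac12$, and so $\sT$ halts.
\end{corollary}

\begin{proof}
The first statement combines Theorem~\ref{thm:mip} with Proposition~\ref{prop:game}. For the second, Lemma~\ref{lem:stable} bounds the defect by $2\sqrt{\epsilon_0}=1/(200K^4)$. Proposition~\ref{prop:game} then gives a strategy that loses with probability at most $72/200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Phi_\sT=\Phi_{\cW_\sT}$, with an orthonormal basis obtained by the Gram--Schmidt procedure. Under \eqref{eq:range} we have $\min\{\delta,\gamma,1\}=\min\{\delta,\gamma\}$. If $\sT$ halts, Corollaries~\ref{cor:gap} and~\ref{cor:exact} give $\|\Phi_\sT\|_\cb=d^\beta$. Otherwise, Corollary~\ref{cor:gap} and Lemma~\ref{lem:var} give $\|\Phi_\sT\|_\cb\le(1-\epsilon)d^\beta$.

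Suppose that a computable function $k(d)$ as in the statement exists. If $\sT$ halts, Lemma~\ref{lem:var} gives a configuration of size $(k(d),k(d)m)$, with $m\le d$, whose value is at least $(1-\epsilon)d^\beta$. By Corollary~\ref{cor:gap}, $\sT$ therefore halts if and only if $\sG_\sT$ has a strategy of local dimension at most $k(d)d$ that wins with probability greater than $\frac12$. This is a sentence in the first-order theory of the reals, which is decidable. We would thus decide the halting problem, a contradiction.
\end{proof}

\subsection{General Linear Maps}\label{sec:linear}

For maps that are not CP, the same configurations arise with different exponents.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $W_1,\dots,W_m$ be an orthonormal basis of $\cW=\cW_\sT$. In this proof $\delta$ and $\gamma$ are chosen afresh in each case, always with $2/(1+\delta+\gamma)=p$. Let $v\,d^{\delta+\gamma}$ be the supremum of the values of all configurations. By Lemma~\ref{lem:stable} and Corollary~\ref{cor:gap}, we have $v\le1$, and $v\le1-\epsilon_0\min\{\delta,\gamma,1\}$ if $\sT$ does not halt.

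If $\sT$ halts, fix a unitary $U=\sum_iu_i\otimes W_i\in\M_k\otimes\cW$. Choosing $a$ and $b$ proportional to $\1$ shows that $\|U\|_{(q,p)}\ge k^{1/q}d^{1/p}$.

It suffices to find $\Lambda$ and $e$ such that $\|\Lambda\|_\cb\le\sqrt v\,d^e$ always holds, and $\|\Lambda\|_\cb\ge d^e$ holds when $\sT$ halts.

\medskip\noindent
\underline{Case 1: $p<q\le2$.} Define $\Lambda(X)=\sum_iX_{i1}W_i$ on $\M_m$. Put $e=\frac1p-\frac12$, $\delta=\frac1p-\frac1q$ and $\gamma=\frac1p+\frac1q-1$.

Let $X\in\M_k\otimes\M_m$ have $\|X\|_q=1$, and let $G=\sum_ig_i\otimes|i\rangle$ be its first block column, so that $\|G\|_q\le1$. Write $g_i=h_ic$, with $h_i=g_i|G|^{q/2-1}$ and $c=|G|^{1-q/2}$. Then $\sum_i\|h_i\|_2^2\le1$, and $\|c\|_t\le1$ for $\frac1t=\frac1q-\frac12$. For $\|a\|_{2/\delta}=\|b\|_{2/\delta}=1$ we have
\[
a_E(\id_k\otimes\Lambda)(X)b_E=\sum_ia\,h_i\,(cb)\otimes W_i,\qquad\|cb\|_{2/\gamma}\le1 .
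\]
After polar decompositions of $a$ and $cb$ and normalization, the squared $p$-quasi-norm of this operator is at most the value of a configuration. As $\delta+\gamma=2e$, we obtain $\|\Lambda\|_\cb\le\sqrt v\,d^e$.

If $\sT$ halts, take $X=\sum_iu_i\otimes|i\rangle\langle1|$, whose image is $U$. The partial trace of $U^*U=\1$ gives $\sum_iu_i^*u_i=d\,\1$. Hence $\|X\|_q=d^{1/2}k^{1/q}$, and $\|\Lambda\|_\cb\ge d^e$.

\medskip\noindent
\underline{Case 2: $p<2<q$.} Let $\Lambda$ be the Hilbert--Schmidt orthogonal projection of $\M_d$ onto $\cW$. Put $e=\frac1p-\frac1q$, $\delta=\gamma=\frac1p-\frac12$ and $s=\frac12-\frac1q$, so that $e=\delta+s$.

Let $\|X\|_q=1$, and write $a=\mu^{e/2}$ and $b=\nu^{e/2}$ with states $\mu,\nu$. The operator $M=(\id_k\otimes\Lambda)(\mu_E^{s/2}X\nu_E^{s/2})$ lies in $\M_k\otimes\cW$, and $\|M\|_2\le d^s$ by H\"older's inequality. Therefore
\[
\|a_E(\id_k\otimes\Lambda)(X)b_E\|_p=\|\mu_E^{\delta/2}M\nu_E^{\delta/2}\|_p\le\sqrt v\,d^{\delta+s}=\sqrt v\,d^e .
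\]
If $\sT$ halts, the input $X=U$ gives $\|\Lambda\|_\cb\ge d^e$.

\medskip\noindent
\underline{Case 3: $2\le p<q$.} Let primes denote H\"older conjugates. The number $\|\Lambda\|_{k,q\to p}$ is the supremum of $|\Tr[Y^*a_E(\id_k\otimes\Lambda)(X)b_E]|$ over $\|X\|_q=\|Y\|_{p'}=\|a\|_{2r}=\|b\|_{2r}=1$. Since $\frac1{q'}-\frac1{p'}=\frac1r$, it equals $\|\Lambda^*\|_{k,p'\to q'}$. Now $q'<p'\le2$, so we take the adjoint of the map from Case 1.
\end{proof}

\section{Tensor Products}

In this section $q,p$ satisfy \eqref{eq:range}, and we write $\Gamma=\Gamma_{q\to p}$. The choice of $P$ and $F$ in \eqref{eq:Gamma} means that $\sum_iW_iW_i^*$ and $\sum_iW_i^*W_i$ are invertible. Restricting to these supports does not change the value of any configuration. After replacing $\tau$ by its transpose, \eqref{eq:Gamma} becomes
\[
\Gamma(\Phi)=\inf_{\omega,\tau}\ \max_{\|c\|=1}\|\omega^{-\delta/2}W(c)\,\tau^{-\gamma/2}\|_2^2 .
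\]

\subsection{Upper and Lower Bounds}

\begin{lemma}\label{lem:upper}
We have $\|\Phi\|_\cb\le\Gamma(\Phi)$.
\end{lemma}

\begin{proof}
Put $\widetilde W_i=\omega^{-\delta/2}W_i\tau^{-\gamma/2}$. For any configuration,
\[
\sum_i\mu^{\delta/2}h_i\nu^{\gamma/2}\otimes W_i=(\mu\otimes\omega)^{\delta/2}\Big(\sum_ih_i\otimes\widetilde W_i\Big)(\nu\otimes\tau)^{\gamma/2}.
\]
By H\"older's inequality, the value is at most $\|\sum_ih_i\otimes\widetilde W_i\|_2^2$. Summing over the matrix entries of the $h_i$ bounds this by $\max_{\|c\|=1}\|\sum_ic_i\widetilde W_i\|_2^2$.
\end{proof}

\begin{remark}
For the completely depolarizing channel on $\M_d$, maximally mixed $\omega$ and $\tau$ give the bound $d^{\delta+2\gamma}=d^{1/p+1/q-2}$. So under \eqref{eq:range} the lower bound in \cite[Counterexample 4.1]{KFR} is the exact value.
\end{remark}

The lower bound comes from the optimality conditions of \eqref{eq:Gamma}. They have the form familiar from operator scaling \cite{GGOW}.

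\begin{definition}
A \emph{balanced family of value $g>0$} for $\Phi$ consists of invertible states $\omega,\tau$ and finitely many vectors $c_s\in\C^m$ with $\sum_s\|c_s\|^2=1$, such that the operators $Z_s=g^{-1/2}\omega^{-\delta/2}W(c_s)\tau^{-\gamma/2}$ satisfy
\[
\sum_sZ_sZ_s^*=\omega,\qquad\sum_sZ_s^*Z_s=\tau .
\]
\end{definition}

\begin{lemma}\label{lem:balanced}
Every nonzero CP map $\Phi$ has a balanced family of value $\Gamma(\Phi)$.
\end{lemma}

\begin{proof}
For $A,B>0$, define $R(A,B)\in\M_m$ by $\langle c,R(A,B)c\rangle=\Tr[W(c)^*AW(c)B]$. Then $\Gamma(\Phi)$ is the infimum of $\|R(\omega^{-\delta},\tau^{-\gamma})\|_\infty$. Since $\tau^{-\gamma}\ge\1$, the trace of this matrix is at least $\Tr[\omega^{-\delta}\sum_iW_iW_i^*]$, which diverges as $\omega$ becomes singular. The same holds for $\tau$. So the infimum is attained, at some $(\omega,\tau)$.

By homogeneity, $A=\omega^{-\delta}$ and $B=\tau^{-\gamma}$ minimize
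\[
J(A,B)=\|R(A,B)\|_\infty\,(\Tr A^{-1/\delta})^\delta\,(\Tr B^{-1/\gamma})^\gamma
\]
over all $A,B>0$. Let $\mathcal K$ be the set of pairs $(\sum_sZ_sZ_s^*,\sum_sZ_s^*Z_s)$, formed with $g=\Gamma(\Phi)$, where the $c_s$ lie in the top eigenspace of $R(A,B)$ and $\sum_s\|c_s\|^2=1$. Such a pair depends linearly on the state $\sum_s|c_s\rangle\langle c_s|$. Hence $\mathcal K$ is compact and convex.

For Hermitian $H,H'$, consider $A_t=A^{1/2}(\1+tH)A^{1/2}$ and $B_t=B^{1/2}(\1+tH')B^{1/2}$. The right derivative of the top eigenvalue of a Hermitian matrix is the largest expectation of its derivative in a state on the top eigenspace. Also, the derivative of $(\Tr A_t^{-1/\delta})^\delta$ at $t=0$ is $-\Tr[H\omega]$, and likewise for $B_t$. Thus
\[
0\le\frac{d}{dt}\Big|_{t=0^+}\log J(A_t,B_t)=\max_{(X,Y)\in\mathcal K}\big\{\Tr[H(X-\omega)]+\Tr[H'(Y-\tau)]\big\}.
\]
No hyperplane therefore strictly separates $(\omega,\tau)$ from $\mathcal K$, and so $(\omega,\tau)\in\mathcal K$.
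\end{proof}

\begin{lemma}\label{lem:lower}
If $\Phi$ has a balanced family of value $g$, then $\|\Phi\|_{4d_F}\ge g\,4^{-\beta}(2L_PL_F)^{-1/p}$.
\end{lemma}

\begin{proof}
We first pass to subspaces on which $\omega$ and $\tau$ are nearly flat. Group the eigenvalues of $\omega$ into the intervals $(2^{-j-1},2^{-j}]$ with $0\le j<L_P$. The remaining eigenvalues are at most $1/(4d_P)$, so their sum is at most $\frac14$. Do the same for $\tau$, with $L_F$ intervals.

By the two marginal conditions, the weights $\sum_s\|\Pi Z_s\Pi'\|_2^2$, summed over the $L_PL_F$ pairs of spectral projections, add up to at least $\frac12$. Hence there are spectral projections $\Pi$ of $\omega$ and $\Pi'$ of $\tau$, for intervals $(\frac1{2D},\frac1D]$ and $(\frac1{2D'},\frac1{D'}]$, such that the operators $Y_s=\Pi Z_s\Pi'$ satisfy
\[
w:=\sum_s\|Y_s\|_2^2\ge\frac1{2L_PL_F},\qquad\sum_sY_sY_s^*\le\frac{\1}{D},\qquad\sum_sY_s^*Y_s\le\frac{\1}{D'} .
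\]
Here $D$ and $D'$ are powers of two, and $D'\le4d_F$.

Put $k=D'$ and $l=D$. Let $G_s\in\M_{k,l}$ be independent matrices with i.i.d.\ standard complex Gaussian entries scaled to variance $1/(kl)$. Set $h_i=\sum_s(c_s)_iG_s$, so that $\E\sum_i\|h_i\|_2^2=1$. Consider
\[
S=\sum_sG_s\otimes Y_s=g^{-1/2}(\1\otimes\Pi\omega^{-\delta/2})\Big(\sum_ih_i\otimes W_i\Big)(\1\otimes\tau^{-\gamma/2}\Pi').
\]
Applying Lemma~\ref{lem:var} with maximally mixed $\mu$ and $\nu$ gives
\[
\|S\|_{2p}^2\le g^{-1}(2D)^\delta(2D')^\gamma\,k^\delta l^\gamma\,\|\Phi\|_k\sum_i\|h_i\|_2^2=g^{-1}(2DD')^\beta\,\|\Phi\|_k\sum_i\|h_i\|_2^2 .
\]
Raising this to the power $p<1$ and using Jensen's inequality, we find
\begin{equation}\label{eq:momentup}
\big(\E\|S\|_{2p}^{2p}\big)^{1/p}\le g^{-1}(2DD')^\beta\,\|\Phi\|_k .
\end{equation}

On the other hand, $\E\|S\|_2^2=w$, and Wick's formula gives
\[
\E\|S\|_4^4=\frac1k\Tr\Big[\Big(\sum_sY_sY_s^*\Big)^2\Big]+\frac1l\Tr\Big[\Big(\sum_sY_s^*Y_s\Big)^2\Big]\le\frac{2w}{DD'} .
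\]
H\"older's inequality for the singular values yields $(\E\|S\|_2^2)^{2-p}\le\E\|S\|_{2p}^{2p}\,(\E\|S\|_4^4)^{1-p}$. Hence $(\E\|S\|_{2p}^{2p})^{1/p}\ge w^{1/p}(DD'/2)^\beta$. Comparing with \eqref{eq:momentup} gives $\|\Phi\|_k\ge g\,4^{-\beta}w^{1/p}$.
\end{proof}

\subsection{Regularization and Failure of Multiplicativity}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The three lemmas above give \eqref{eq:oneshot}. Product states $\omega$ and $\tau$ show that $\Gamma$ is submultiplicative. Tensor products of balanced families are balanced, and their values multiply.

For $\Phi^{\otimes n}$ the numbers $L_P$ and $L_F$ grow at most linearly in $n$. By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, any balanced family of value $g$ for $\Phi$ therefore satisfies
\[
g\le\liminf_n\|\Phi^{\otimes n}\|_\cb^{1/n}\le\limsup_n\|\Phi^{\otimes n}\|_\cb^{1/n}\le\Gamma(\Phi).
\]
Together with Lemma~\ref{lem:balanced}, this proves the limit formula. Applied to a product of optimal families for $\Phi\otimes\Psi$, it also shows that $\Gamma(\Phi)\Gamma(\Psi)\le\Gamma(\Phi\otimes\Psi)$.

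It remains to treat the tetrahedral measurement. Let $t_1,\dots,t_4\in\C^2$ be unit vectors whose Bloch vectors form a regular tetrahedron. The projections $|t_j\rangle\langle t_j|$ span $\M_2$ and sum to $2\cdot\1$. The channel is given by $W(c)=2^{-1/2}\diag(\langle t_j,c\rangle)_{j=1}^4$.

The vectors $c_s=|s\rangle/\sqrt2$ for $s=1,2$, with $\omega=\tau=\1/4$, form a balanced family of value $4^\beta$. The same $\omega$ and $\tau$ show that $\Gamma(\Phi)\le4^\beta$. So $\Gamma(\Phi)=4^\beta$.

Suppose that also $\|\Phi\|_\cb=4^\beta$. By Lemma~\ref{lem:stable} there is a sequence of configurations whose defects tend to zero. Along it, consider the linear maps on $\M_2$ given by
\[
\rho\mapsto2\sum_{i,i'}\rho_{i'i}\,h_ih_{i'}^*-\Tr[\rho]\,\mu,\qquad
\rho\mapsto2\sum_{i,i'}\rho_{i'i}\,h_{i'}^*h_i-\Tr[\rho]\,\nu .
\]
At $\rho=|t_j\rangle\langle t_j|$ they equal four times the $j$-th diagonal blocks of $MM^*-\hat\mu$ and $M^*M-\hat\nu$. These projections span $\M_2$, so both maps tend to zero in trace norm at every fixed $\rho$. In particular, $\|h_1h_1^*-h_2h_2^*\|_1\to0$ and $\|h_1^*h_2\|_1\to0$. But the Powers--St{\o}rmer inequality gives
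\[
\|h_1^*h_2\|_1=\big\||h_1^*|\,|h_2^*|\big\|_1\ge\Tr\big[|h_1^*|\,|h_2^*|\big]\ge\tfrac12\big(1-\|h_1h_1^*-h_2h_2^*\|_1\big),
\]
a contradiction. Hence $\|\Phi\|_\cb<\Gamma(\Phi)$. By the limit formula, some $\Psi=\Phi^{\otimes2^j}$ must then satisfy $\|\Psi\otimes\Psi\|_\cb>\|\Psi\|_\cb^2$.
\end{proof}

\begin{remark}\label{rem:computable}
For rational $q,p$ and a map with algebraic entries, $\Gamma(\Phi)$ can be computed to any accuracy. Enumerating pairs $(\omega,\tau)$ from a countable dense set gives upper bounds that converge to it. Enumerating $n$ and configurations for $\Phi^{\otimes n}$, and taking $n$-th roots of their values, gives lower bounds that converge to it.
\end{remark}

\section{Summary and Outlook}

We determined when the reference system in the cb quasi-norm of a CP map can be bounded, for all compatible indices with $\min\{q,p\}\le1$. The obstruction appears exactly when $p<q<1$. There the two weights in Lemma~\ref{lem:var} force a near-optimal input to be approximately unitary, and the quasi-norm inherits the complexity of nonlocal games. By Theorem~\ref{thm:reg}, a reference of linear size in the Kraus rank still determines the quasi-norm up to a polylogarithmic factor, and this factor disappears under regularization.

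Several questions remain open. We have not optimized the gap in Theorem~\ref{thm:main}, and we do not know the best factor to which the quasi-norm can be computed. Our proof of non-multiplicativity does not identify the number of copies at which it first fails. Finally, our reduction does not cover the cb norms of CP maps with $1<q<p<\infty$, nor the cb co-quasi-norms of \cite{KFR,LX}. These are the quantities behind complete hypercontractivity and its reverse, so it would be valuable to know whether they are computable.

\appendix

\section{The Remaining Quasi-Normed Indices}\label{app:tame}

We use three results of \cite{KFR}. Each holds for compatible $q\le p$, with $\frac1r=\frac1q-\frac1p$.
\begin{enumerate}
\item[(a)] If $q\le1$, then $\|\cdot\|_{(q,p)}^q$ is subadditive \cite[Theorem 1.2]{KFR}.
\item[(b)] $\|Y\|_p=\sup\{\|a_EYb_E\|_{(q,p)}:\|a\|_{2r}=\|b\|_{2r}=1\}$ \cite[Theorem 1.3]{KFR}.
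\item[(c)] $\|\cdot\|_{\cb,q\to p}$ is submultiplicative under tensor products \cite[Theorem 4.2]{KFR}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
The hypothesis leaves two cases.

\medskip\noindent
\underline{Case 1: $p\le1\le q$.} For $p<1$ let $\mathcal Z=\{Z>0:\Tr Z^{-1/\beta}\le1\}$, and for $p=1$ let $\mathcal Z=\{\1\}$. This set is convex. The reverse H\"older inequality states that $\|Y\|_p=\inf_{Z\in\mathcal Z}\Tr[ZY]$ for $Y\ge0$. By Lemma~\ref{lem:var} and the minimax theorem for bilinear functions, the quasi-norm with trivial reference is
\begin{equation}\label{eq:minimax}
\|\Phi\|_{1,q\to p}=\max_{\rho\ge0,\ \|\rho\|_q\le1}\|\Phi(\rho)\|_p=\inf_{Z\in\mathcal Z}\|\Phi^*(Z)\|_{q'} .
\end{equation}
The maximum is supermultiplicative and the infimum is submultiplicative, so this quantity is multiplicative.

It equals the cb quasi-norm, as shown in \cite{KFR}; here is a direct argument. Let $X\ge0$ with $\|X\|_q=1$, let $\mu$ be an invertible state, and let $Z\in\mathcal Z$. Apply the reverse H\"older inequality with $\mu^{-\beta}\otimes Z$. Since $\delta-\beta=1/q'$, we get
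\[
\|\mu_E^{\delta/2}(\id_k\otimes\Phi)(X)\mu_E^{\delta/2}\|_p\le\Tr\big[(\mu^{1/q'}\otimes\Phi^*(Z))X\big]\le\|\Phi^*(Z)\|_{q'} .
\]
By continuity in $\mu$ and Lemma~\ref{lem:var}, $\|\Phi\|_\cb$ is at most the quantity in \eqref{eq:minimax}.

\medskip\noindent
\underline{Case 2: $q\le\min\{p,1\}$.} Let $\frac1r=\frac1q-\frac1p\in[0,1]$ and $s=r'$. Define the CP map $\widetilde\Phi(\rho)=\sum_{i,j}\rho_{ij}W_i^*W_j$, and put
\[
C=\max\{\|\widetilde\Phi(\rho)\|_p:\rho\ge0,\ \|\rho\|_s=1\}.
\]
We claim that $\|\Phi\|_\cb\le C\le\|\Phi\|_m$. This proves the proposition, because $C$ is supermultiplicative and (c) gives the reverse inequality.

For the first bound, (a) and the singular value decomposition reduce us to inputs $|u\rangle\langle v|$ with unit vectors $u,v$. Write $u=\sum_ig_i\otimes|i\rangle$, and let $\mu_u=\sum_i|g_i\rangle\langle g_i|$ be its marginal on $E$. Put $\tilde g_i=\mu_u^{-1/(2r)}g_i$ and $\widetilde S_u=\sum_i\tilde g_i\otimes W_i$.

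Then $\widetilde S_u^*\widetilde S_u=\widetilde\Phi(\rho)$, where $\rho$ is the Gram matrix of the $\tilde g_i$. It has the same nonzero eigenvalues as $\mu_u^{1/s}$, so $\|\rho\|_s=1$ and $\|\widetilde S_u\|_{2p}^2\le C$. The same applies to $v$. By \eqref{eq:SS},
\[
(\id_k\otimes\Phi)(|u\rangle\langle v|)=(\mu_u^{1/(2r)})_E\,\widetilde S_u\widetilde S_v^*\,(\mu_v^{1/(2r)})_E .
\]
The $(q,p)$-quasi-norm of this operator is at most $\|\widetilde S_u\widetilde S_v^*\|_p\le C$.

For the second bound, write a maximizing $\rho$ as the Gram matrix of vectors $g_i\in\C^m$, and put $u=\sum_ig_i\otimes|i\rangle$. The operator $Y=(\id_m\otimes\Phi)(|u\rangle\langle u|)$ has the same nonzero eigenvalues as $\widetilde\Phi(\rho)$. Moreover, $\|a_Eu\|^2\le\|a\|_{2r}^2\|\rho\|_s$ by H\"older's inequality. By (b),
\[
C=\|Y\|_p\le\|\Phi\|_m\sup_{\|a\|_{2r}=\|b\|_{2r}=1}\|a_Eu\|\,\|b_E^*u\|\le\|\Phi\|_m. \qedhere
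\]
\end{proof}

\end{document}
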